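# A Conditional Hardness Threshold for Autologistic Posteriors with Model-Generated Data on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several algorithms for models with intractable normalizing constants exploit the fact that the observation is itself an exact draw from the model. We ask whether this free draw makes the posterior computable in polynomial time. We consider the two-parameter autologistic model with free boundary on a known graph of maximum degree $\Delta\ge3$. The parameter is drawn from a uniform prior on a rectangle, and the data are drawn from the model.

If the rectangle avoids the antiferromagnetic non-uniqueness region of the $\Delta$-regular tree, known counting algorithms approximate the posterior to any fixed accuracy. We prove the converse, assuming that the polynomial hierarchy does not collapse. If the rectangle meets that region, then for every polynomial-time sampler there are arbitrarily large graphs on which its average error exceeds a fixed constant. Likewise, every polynomial-time estimator misses the Bayes risk by a fixed factor on arbitrarily large graphs. This happens although the posterior is asymptotically normal and the graphs consist of small independent components. In particular, no polynomial-time split-and-merge strategy recovers the posterior for generally dependent data in this class.

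**Keywords:** Adaptive Exchange Algorithm; Autologistic Model; Asymptotic Efficiency; Intractable Normalizing Constant; Uniqueness Threshold.

## 1 Introduction

Let $G=(V,E)$ be a known graph with $N$ vertices. The autologistic model (Besag, 1974) assigns to $y\in\{-1,1\}^V$ the probability

$$
f_G(y\mid\theta)=\frac{\exp\{\alpha S_1(y)+\beta S_2(y)\}}{\kappa_G(\theta)},\qquad S_1=\sum_{i\in V}y_i,\quad S_2=\sum_{ij\in E}y_iy_j, \tag{1}
$$

where $\theta=(\alpha,\beta)$. The posterior $\pi_G(\theta\mid y)$ involves $\kappa_G(\theta)$, a sum of $2^N$ terms. Methods for handling it fall into two groups; see Haran, Kang and Park (2026) for a review.

Methods in the first group are exact in the long run. The algorithms of Møller et al. (2006) and Murray, Ghahramani and MacKay (2006) need a perfect sampler. The adaptive exchange (AEX) algorithm of Liang, Jin, Song and Liu (2016) does not, nor do the pseudo-marginal methods of Lyne et al. (2015) and Chen, Chakraborty and Bhadra (2026). Their convergence theorems give no running time that is polynomial in $N$ on general graphs.

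Methods in the second group work near the observation. They include pseudo-likelihood, block composite likelihood (Stoehr and Friel, 2015) and the double Metropolis–Hastings (DMH) sampler, whose inner chain starts at $y$ (Liang, 2010). AEX also uses $y$, both to choose its auxiliary parameters and to start its auxiliary chain. Its authors close by asking whether exact split-and-merge inference can be extended to generally dependent subsets of the data. There is reason for optimism, since pseudo-likelihood can be $\sqrt N$-consistent at temperatures where no efficient sampler is known (Chatterjee, 2007).

Existing hardness results do not settle the matter. Approximating $\kappa_G$ is NP-hard beyond the tree uniqueness threshold (Sly, 2010; Sly and Sun, 2014), as is approximating the mean magnetization (Galanis, Štefankovič and Vigoda, 2020). But those reductions encode a maximum cut, and one draw from the model would display a nearly optimal cut. Bresler, Gamarnik and Shah (2014) and Montanari (2015) give the algorithm sufficient statistics rather than a draw. The closest results concern identity testing, which is hard even when samples are supplied (Bezáková et al., 2020; Blanca et al., 2023). There the task is to decide whether the samples come from the given model or from an unknown one.

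In this paper the graph is known, the model is correct, and the two unknown parameters are drawn from the prior. Assuming $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, we show that for a uniform prior on a rectangle the posterior is tractable on all graphs of maximum degree $\Delta$ exactly when the prior avoids the antiferromagnetic non-uniqueness region. If the prior meets that region, no polynomial-time estimator attains the Bayes risk asymptotically on all such graphs. To our knowledge, neither lower bound was previously known for this model at any temperature.

Section 2 states the results and Section 3 proves the lower bounds. Section 4 gives consequences for existing algorithms, and Section 5 concludes. One construction is deferred to the Appendix.

## 2 Posterior Computation with Model-Generated Data

### 2.1 The Uniqueness Threshold

Fix $\Delta\ge3$, and let $\mathcal G_\Delta$ be the class of graphs of maximum degree at most $\Delta$. For $\beta<0$, the decreasing map

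$$
\psi(x)=\alpha+(\Delta-1)\operatorname{artanh}(\tanh\beta\tanh x)
$$

has a unique fixed point $x^*$. The *non-uniqueness region* and the *critical curve* are

$$
\mathcal N_\Delta=\{\theta:\beta<0,\ |\psi'(x^*)|>1\},\qquad \mathcal C_\Delta=\{\theta:\beta<0,\ |\psi'(x^*)|=1\}.
$$

The first set is open. The second is closed, and it is Lebesgue-null because $\psi'(x^*)$ is a nonconstant analytic function of $\theta$. We use three published results.

**(K1)** On a compact set disjoint from $\mathcal N_\Delta\cup\mathcal C_\Delta$, one can approximate $\kappa_G(\theta)$, $G\in\mathcal G_\Delta$, within a factor $1+\epsilon$ in randomized time polynomial in $N$ and $1/\epsilon$. See Jerrum and Sinclair (1993) for $\beta\ge0$, and Sinclair, Srivastava and Thurley (2014) and Li, Lu and Yin (2013) for $\beta<0$.

**(K2)** For $\theta_0\in\mathcal N_\Delta$ there is $c>0$ such that approximating $\kappa_G(\theta_0)$ on $\mathcal G_\Delta$ within a factor $e^{cN}$ is NP-hard (Sly and Sun, 2014).

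**(K3)** For $\theta_0\in\mathcal N_\Delta$ there are $-1<q^-<q^+<1$ with the following property (Sly and Sun, 2014; see also Cai et al., 2016). For every $k\ge1$ and $\epsilon>0$ there are a graph $\Phi\in\mathcal G_\Delta$, disjoint sets $W,W'$ of $k$ vertices of degree at most $\Delta-1$, and a $\pm$-valued function $Y$ of the configuration such that, at $\theta_0$,

$$
P(Y=s,\ y_{W\cup W'}=\tau)=\frac{1+e(s,\tau)}2\prod_{v\in W}\frac{1+q^s\tau_v}2\prod_{v\in W'}\frac{1+q^{-s}\tau_v}2,\qquad |e(s,\tau)|\le\epsilon. \tag{2}
$$

### 2.2 Main Results

Let the prior be uniform on a nondegenerate closed rectangle $\Theta$ with rational corners. An algorithm receives $(G,y)$ and may be randomized. For a sampler $\mathcal A$ and an estimator $\hat\theta$, define

$$
\operatorname{err}_G(\mathcal A)=E\sup_B\big|P\{\mathcal A(G,y)\in B\mid y\}-\pi_G(B\mid y)\big|,\qquad \operatorname{risk}_G(\hat\theta)=E|\hat\theta-\theta|^2 .
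$$

Here $\theta$ is drawn from the prior, $y\sim f_G(\cdot\mid\theta)$, and $B$ ranges over products of two intervals. A lower bound on $\operatorname{err}_G$ therefore also holds in total variation. Let $\operatorname{risk}_G^*$ be the risk of the posterior mean.

The first theorem is a direct consequence of (K1).

**Theorem 2.1** *If $\Theta\cap\mathcal N_\Delta=\emptyset$, then for each $\epsilon>0$ there is a polynomial-time sampler with $\operatorname{err}_G\le\epsilon$ for all $G\in\mathcal G_\Delta$.*

*Proof.* Remove from $\Theta$ finitely many open rational squares that cover $\Theta\cap\mathcal C_\Delta$ and have prior mass at most $\epsilon/2$. This changes the posterior by at most $\epsilon/2$ in expected total variation. The log-likelihood is $O(N)$-Lipschitz. Partition the remaining set into cells whose diameter is a small multiple of $\epsilon/N$, approximate the likelihood in each cell by (K1), and sample a cell accordingly. ∎

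The lower bounds use the following condition. It holds unless the polynomial hierarchy collapses to its third level (Yap, 1983).

**($A_0$)** $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

**Theorem 2.2** *Assume $(A_0)$ and $\Theta\cap\mathcal N_\Delta\ne\emptyset$. There is $c>0$, depending only on $\Delta$ and $\Theta$, such that:*

*(a) For every polynomial-time sampler $\mathcal A$ there is a sequence of graphs in $\mathcal G_\Delta$, with $N\to\infty$, on which $\operatorname{err}_G(\mathcal A)\ge c$.*

*(b) For every polynomial-time estimator $\hat\theta$ there is a sequence of graphs in $\mathcal G_\Delta$, with $N\to\infty$, on which $\operatorname{risk}_G(\hat\theta)\ge(1+c)\operatorname{risk}_G^*$.*

*For any fixed $\zeta>0$, these graphs can be chosen so that all components have at most $N^\zeta$ vertices, $\operatorname{risk}_G^*=O(1/N)$, and the total variation distance between the posterior and a normal law tends to zero in probability.*

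We make three remarks.

- The region $\mathcal N_\Delta$ begins at $\alpha=0$, $(\Delta-1)\tanh|\beta|=1$. Take $\Theta=[-1,1]\times[-\beta_1,1]$. Under $(A_0)$, arbitrarily small error is attainable in polynomial time on $\mathcal G_\Delta$ if and only if $\beta_1\le\frac12\log\{\Delta/(\Delta-2)\}$.

- An ordinary reduction would have to generate $y$, which is itself hard. We instead use an interactive proof that certifies how an algorithm behaves on most draws, without producing any.

- A random parameter misses any single phase transition. We therefore use many components of size about $M$, each with a sharp transition whose position cannot be computed precisely. At a given $\theta$, a fraction of order $1/M$ of them are at their transition, and each of these carries Fisher information of order $M^2$. Together they hold a fixed share of all the information.

## 3 Proof of the Lower Bounds

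Fix a rational $\theta_0=(\alpha_0,\beta_0)\in\mathcal N_\Delta$ in the interior of $\Theta$, with $\alpha_0\ne0$. Let $\Theta_0\subset\Theta$ be a sufficiently small rational square centered at $\theta_0$.

Constants $c,C>0$ may change from line to line. They never depend on the algorithm or on the exponents that bound circuit sizes. Circuits are Boolean and may contain hard-wired data, with real numbers rounded to polynomially many bits. Condition $(A_0)$ is assumed throughout this section.

### 3.1 A Marginal That Cannot Be Learned from Two Draws

A *rooted graph* is a graph $H\in\mathcal G_\Delta$ with at most $n$ vertices and a root $o$ of degree at most $\Delta-1$. Put $\mu_H(\theta)=E_\theta y_o$. A *record* is a triple $X=(H,y^+,y^-)$, where $y^+$ and $y^-$ are independent with laws proportional to $f_H(y\mid\theta)e^{\pm\beta y_o}$. These are the laws on $H$ when its root is joined to an outside spin equal to $\pm1$.

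The next proof combines advice with a lower-bound protocol, in the spirit of Feigenbaum and Fortnow (1993) and Bogdanov and Trevisan (2006).

**Lemma 3.1** *There is $\delta>0$ such that, for every $b$, the following holds for infinitely many $n$. At each point $\theta$ of a rational grid of mesh $n^{-14}$ in $\Theta_0$, there are numbers $x_0,x_1$ with $|x_0-x_1|\ge n^{-3}$ and a law on rooted graphs such that:*

*(i) each $H$ in its support satisfies $|\mu_H(\theta)-x_\xi|\le n^{-12}$ for a label $\xi=\xi(H)\in\{0,1\}$;*

*(ii) every circuit of size $n^b$ that guesses $\xi$ from the record errs with probability more than $\delta$.*

*Proof.* Suppose not. Then for all large $n$ there is a grid point $\theta_n$ at which, for every pair $x_0,x_1$ and every law satisfying (i), some circuit errs with probability at most $\delta$.

Fix a pair. By the minimax theorem, some mixture of circuits errs with probability at most $\delta$ for each single $H$ satisfying (i). There are $2^{O(n\log n)}$ rooted graphs. By Hoeffding's inequality, some $n^2$ circuits from the mixture have average error at most $2\delta$ for all such $H$. Their majority vote has error at most $4\delta$. Take as advice $\theta_n$ and these majority tests, for all pairs of multiples of $n^{-12}$ in $[-1,1]$ that are at least $n^{-3}$ apart.

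We give an Arthur–Merlin protocol that certifies $\kappa_G(\theta_n)$ for $G\in\mathcal G_\Delta$ with $n-1$ vertices. Let $G_j$ consist of all the vertices and the first $j$ edges, and let $vv'$ be the next edge. Then

$$
\kappa_{G_0}=(2\cosh\alpha)^{n-1},\qquad \kappa_{G_{j+1}}=\kappa_{G_j}\cosh\beta\,\{1+\tanh\beta\,E_{G_j}y_vy_{v'}\}.
$$

Let $G_j'$ be $G_j$ with a leaf attached to $v'$. With $a=\tanh\alpha\tanh\beta$, which is bounded away from zero on $\Theta_0$,

$$
E_{G_j'}y_v=\frac{E_{G_j}y_v+aE_{G_j}y_vy_{v'}}{1+aE_{G_j}y_{v'}}.
$$

Thus the marginals of the three rooted graphs $(G_j,v)$, $(G_j,v')$ and $(G_j',v)$ determine $\kappa_{G_{j+1}}/\kappa_{G_j}$ in a Lipschitz way. Merlin announces all these marginals as multiples of $n^{-12}$, and Arthur computes the resulting values $\hat\kappa_j$. If all announcements before stage $j$ are accurate to $2n^{-3}$, then $\hat\kappa_j/\kappa_{G_j}=1+O(n^{-2})$.

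For each rooted graph $H$ of stage $j$, the total unnormalized weight of the pairs $(y^+,y^-)$ lies between $\kappa_{G_j}^2/C_0$ and $C_0\kappa_{G_j}^2$, for a constant $C_0$. Let $x$ be the value announced for $H$. For every alternative $x'$ with $|x-x'|\ge n^{-3}$, Merlin must prove that the pairs on which the test for $\{x,x'\}$ answers $x$ have weight at least $\hat\kappa_j^2/(4C_0)$.

After scaling and rounding the weights to integers, this is done by the protocol of Goldwasser and Sipser (1986). With exponentially small error, that protocol accepts a true lower bound on the size of a set recognized by a circuit, and rejects a bound exceeding twice the true size. All the checks run in parallel.

An honest Merlin passes. If some announcement is wrong by more than $2n^{-3}$, consider the first stage where this happens, and let $x'$ be the correct rounded value. The relevant weight is then at most $8\delta C_0\hat\kappa_j^2$. For $\delta=(1000C_0^2)^{-1}$, Arthur rejects.

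So $\kappa_G(\theta_n)$ can be certified within a factor of two. Since $\log\kappa_G$ is $O(n)$-Lipschitz and $\Theta_0$ is small, this certifies $\kappa_G(\theta_0)$ within the factor in (K2). Every coNP language then has a constant-round Arthur–Merlin protocol with advice, and so lies in NP/poly. This contradicts $(A_0)$. ∎

We next make the law of $H$ independent of $\theta$, and isolate a part of it on which the label is completely hidden.

**Lemma 3.2** *For every $b$ there are infinitely many $n$ and laws $\mathcal H$ on rooted graphs with the following property. For each $\theta\in\Theta_0$, let $\mathcal L_\theta$ be the law of the record when $H\sim\mathcal H$. There are probability laws $\Lambda_0,\Lambda_1$ and numbers $x_0,x_1$, with $|x_0-x_1|\ge n^{-3}$, such that:*

*(i) $\mathcal L_\theta\ge n^{-29}(\Lambda_0+\Lambda_1)$;*

*(ii) $|\mu_H(\theta)-x_\xi|\le2n^{-12}$ under $\Lambda_\xi$;*

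*(iii) no circuit of size $n^b$ distinguishes $\Lambda_0$ from $\Lambda_1$ with advantage more than $n^{-b}$.*

*Proof.* Apply Lemma 3.1 with exponent $3b+6$, and let $\mathcal H$ be the uniform mixture of its $O(n^{28})$ laws. Given $\theta$, take the law belonging to the nearest grid point, and let $\mathcal L'$ be the corresponding law of the record at $\theta$. Moving from the grid point to $\theta$ changes $\mu_H$, and the law of the record in total variation, by $O(n^{-13})$. Hence circuits of size $n^{3b+6}$ err with probability more than $\delta/2$ under $\mathcal L'$.

We now use the hard-core lemma (Impagliazzo, 1995), recalling its minimax proof. Put $\eta=n^{-b-1}$. We claim that there is a law $\Lambda\le(2/\delta)\mathcal L'$ under which no circuit of size $2n^b$ guesses $\xi$ with probability $1/2+\eta$ or more. Otherwise a single mixture of circuits achieves this success rate against all such laws. The records on which the mixture succeeds with probability less than $1/2+\eta$ then have $\mathcal L'$-mass below $\delta/2$. A majority of $O(n^2/\eta^2)$ circuits from the mixture is correct on all other records, a contradiction.

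Constant circuits show that $\Lambda(\xi=1)$ is within $\eta$ of $1/2$. Let $\Lambda_\xi$ be $\Lambda$ conditioned on the label. The distinguishing advantage is at most $4\eta$, and (i)–(iii) follow for large $n$. ∎

### 3.2 Hiding a Fixed Share of the Score

Put $R=n^{40}$. Suppose that $B$ is a graph with marked vertices $v_1,\dots,v_R$ of degree at most $\Delta-1$. Write $B[H_1,\dots,H_R]$ for the graph obtained by joining $v_i$ to the root of $H_i$ for each $i$. Summing out $H_i$ multiplies the weight of a configuration $\sigma$ on $B$ by

$$
\kappa_{H_i}(\theta)\cosh\beta\,(1+u_i\sigma_{v_i}),\qquad u_i=\tanh\beta\;\mu_{H_i}(\theta). \tag{3}
$$

The following lemma, proved in the Appendix, supplies graphs that turn a bounded total change in the $u_i$ into a macroscopic change in $E_\theta S_2$.

**Lemma 3.3** *There are constants $c,L>0$ such that, for all large $n$, there are $M\in[n^{800},2n^{800}]$ and marked graphs $B_t\in\mathcal G_\Delta$, indexed by the integers $|t|\le t_1$, with the following properties. Both $t_1$ and the size of $B_t$ are of order $M$. The configurations of $B_t$ are divided into phases $+$ and $-$.*

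*For each $\theta\in\Theta_0$ there are numbers $A_t,D_t$ and $m^\pm_{ti}\in[-1,1]$, with $m^+_{ti}-m^-_{ti}\ge c$, such that (i)–(iii) hold uniformly over $\theta$, $t$ and the rooted graphs $H_1,\dots,H_R$. Here $p$ is the probability of phase $+$ in $B_t[H_1,\dots,H_R]$, and $\ell=\log\{p/(1-p)\}$.*

*(i) If $\nu_t^s$ is the law on $B_t$ alone, conditioned on phase $s$, then*
$$
E_{\nu_t^s}\prod_i(1+u_i\sigma_{v_i})=(1+o(1))\prod_i(1+u_im^s_{ti}).
$$

*(ii) On $B_t[H_1,\dots,H_R]$ we have $E_\theta S_2=A_t+pD_t+o(M)$.*

*(iii) For some $t$, which may depend on $\theta$ and the $H_i$, we have $|\ell|\le L$ and $|D_t|\ge cM$.*

We define a random graph $T$, called a *unit*, as follows.

**Construction of a Unit**

1. Draw $t$ uniformly, and draw $H_1,\dots,H_R$ independently from $\mathcal H$.
2. Form $B_t[H_1,\dots,H_R]$.
3. Add $M$ isolated edges, and enough isolated vertices to reach a fixed size $N_0$ of order $M$.

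The law of $T$ does not depend on $\theta$.

**Lemma 3.4** *There is $c_*>0$ such that, for every $a$, the following holds for infinitely many $n$ and a suitable $\mathcal H$. For every $\theta\in\Theta_0$ and every circuit $\Psi$ of size $n^a$, with $y\sim f_T(\cdot\mid\theta)$,*

$$
E\{\Psi(T,y)-E_\theta(S_2\mid T)\}^2\ge c_*N_0 .
$$

*Proof.* Apply Lemma 3.2 with $b=a+10^4$. Fix $\theta$, and fix $t$ with $|D_t|\ge cM$. The data can be generated by drawing independent records $X_i\sim\mathcal L_\theta$, then drawing the configuration $\sigma$ on $B_t$ given the $H_i$, and finally placing $y_i^{\sigma_{v_i}}$ on $H_i$. The isolated part is independent of the rest, and we condition on it.

*The law in phase $-$.* By (3) and Lemma 3.3(i), the joint law of $(\sigma,X_1,\dots,X_R)$ restricted to phase $-$ is $(1+o(1))(1-p)Q_t$, where

$$
Q_t(\sigma,dX)=\nu_t^-(\sigma)\prod_{i=1}^R\frac{1+u_i\sigma_{v_i}}{1+u_im^-_{ti}}\,\mathcal L_\theta(dX_i).
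$$

The $X$-marginal of $Q_t$ is $(1+o(1))\mathcal L_\theta^{\otimes R}$. If $\ell_t$ is the log-odds of phase $+$ for $B_t$ alone, then

$$
\ell=\ell_t+\sum_i\log\frac{1+u_im^+_{ti}}{1+u_im^-_{ti}}+o(1). \tag{4}
$$

Each summand has derivative in $u_i$ between two positive constants.

Under $Q_t$ the records are independent given $\sigma$, and their densities relative to $\mathcal L_\theta$ are bounded below. By Lemma 3.2(i), each can be generated as follows. With probability $n^{-30}$, call it *hidden*, toss a fair bit $\xi_i$, and draw it from $\Lambda_{\xi_i}$. Otherwise draw it from a residual law. Let $\omega$ consist of $\sigma$, the set of hidden indices and the other records.

Outside an event of measure $O(e^{-n})$, the number $k$ of hidden records lies in $[n^{10}/2,2n^{10}]$. Fix such an $\omega$. By (4) and Lemma 3.2(ii), $\ell=\bar\ell(\xi)+o(1)$ for a function $\bar\ell$ of the hidden bits. After exchanging the two labels if necessary, changing any bit from $1$ to $0$ lowers $\bar\ell$ by at least $cn^{-3}$.

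*A switching argument.* Let $p_0=(1+e^{L+2})^{-1}$. Choose a constant $L'$ so that $\ell\le-L'+1$ implies $p\le p_0/4$, and put

$$
\mathcal E_1=\{|\bar\ell|\le L+1\},\qquad \mathcal E_0=\{\bar\ell\le-L'\}.
$$

For some $j=O(n^3)$, changing any $j$ ones to zeros maps $\mathcal E_1$ into $\mathcal E_0$. Except with probability $e^{-n}$, the number $w$ of ones satisfies $|w/k-1/2|\le n^{-4}$. For such $w$, changing $j$ uniformly chosen ones sends the uniform measure on that level to a measure with density

$$
\binom kw\Big/\binom k{w-j}=(1+O(n^{-4}))^j\le2 .
$$

Therefore

$$
Q_t(\mathcal E_0\mid\omega)\ge\tfrac12Q_t(\mathcal E_1\mid\omega)-e^{-n}. \tag{5}
$$

*Mistakes of the circuit.* Say that $\Psi$ raises an *alarm* if $(\Psi-A_t)/D_t\ge p_0/2$. Given $\omega$, the alarm is a circuit of size at most $n^b$ in the hidden records. Replace these records one at a time, hard-wiring the others. Lemma 3.2(iii) shows that $Q_t(\text{alarm}\mid\omega,\xi)$ varies with $\xi$ by at most $Rn^{-b}$.

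A *mistake* is an alarm on $\mathcal E_0$, or no alarm on $\mathcal E_1$. Its conditional probability is at least the smaller of $Q_t(\mathcal E_0\mid\omega)$ and $Q_t(\mathcal E_1\mid\omega)$, minus $Rn^{-b}$. By (5),

$$
Q_t(\text{mistake})\ge\tfrac12Q_t(|\ell|\le L)-O(Rn^{-b}). \tag{6}
$$

On a mistake we have $1-p\ge p_0$, and Lemma 3.3(ii) gives $|\Psi-E_\theta(S_2\mid T)|\ge p_0|D_t|/5$. Here the mean of the isolated part has been included in $A_t$.

By Lemma 3.3(iii), the sum of $Q_t(|\ell|\le L)$ over the $t$ with $|D_t|\ge cM$ is at least $1-o(1)$. The error terms in (6) sum to $o(1)$. Each $t$ has probability of order $1/M$, so the mean squared error is at least $cM^2/M$. ∎

### 3.3 From the Score to the Posterior

Let $G$ be a disjoint union of $K$ units, where $K=N_0^{\lceil\max(20,1/\zeta)\rceil}$. Then $N=KN_0$ is polynomial in $n$. With $S=(S_1,S_2)^\top$, put

$$
U=S(y)-E_\theta S,\qquad I_G=\operatorname{Cov}_\theta S,\qquad \theta^*=\theta+I_G^{-1}U,
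$$

where the moments are taken with $G$ fixed.

**Lemma 3.5** *Uniformly over such graphs, $I_G\succeq cN\,\mathrm{Id}$ on $\Theta$ and $\operatorname{risk}_G^*\le C/N$. With probability $1-o(1)$ over $(\theta,y)$, the posterior is within $o(1)$ of the normal law with mean $\theta^*$ and covariance $I_G^{-1}$ in total variation, and its mean is $\theta^*+o(N^{-1/2})$.*

*Proof.* The isolated edges give $I_G\succeq cN\,\mathrm{Id}$. The posterior is therefore strongly log-concave on a convex set, and the inequality of Brascamp and Lieb (1976) gives the risk bound. Independence of the units bounds the second and third derivatives of the log-likelihood by $CNN_0$ and $CNN_0^2$.

We have $E|\theta^*-\theta|^2=E\operatorname{tr}I_G^{-1}\le C/N$. Hence, with probability $1-o(1)$, $|\theta^*-\theta|\le N^{-1/2}\log N$ and $\theta$ is at least $N^{-1/4}$ from the boundary of $\Theta$.

On the disc of radius $N^{-1/2}\log^2N$ about $\theta^*$, the log-likelihood at $\vartheta$ then equals a constant minus $\frac12(\vartheta-\theta^*)^\top I_G(\vartheta-\theta^*)$, up to an error $O(N_0^2N^{-1/2}\log^6N)=o(1)$. On the boundary of the disc it is at least $c\log^4N$ below its value at $\theta^*$. By concavity the same holds outside the disc. The posterior mass outside is thus smaller than any power of $N$, and both assertions follow. ∎

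*Proof of Theorem 2.2.* Let $\hat\theta$ run in polynomial time. Take $n$ from Lemma 3.4, with $a$ large in terms of this running time and $\zeta$. Draw the units $T_1,\dots,T_K$ independently, and put

$$
J(\theta)=N_0^{-1}E\operatorname{Cov}_\theta(S\mid T_1).
$$

Since $\operatorname{Var}_\theta S_1=\partial_\alpha E_\theta S_1$ and $\operatorname{Var}_\theta S_2=\partial_\beta E_\theta S_2$, we have $\int_\Theta\operatorname{tr}J\le C$. So for a constant $C_1$, $\operatorname{tr}J\le C_1$ on at least half of $\Theta_0$. We claim that there is a constant $c_1>0$ such that, at each of these $\theta$ and for large $n$,

$$
P\big(|\hat\theta-\theta^*|>c_1N^{-1/2}\big)>c_1. \tag{7}
$$

Suppose that (7) fails. Let $U_j$ be the centered value of $S_2$ on unit $j$, and let $Z=N^{-1/2}\sum_jU_j$. Then $EZ^4\le3C_1^2+O(N_0^2/K)$. Chebyshev's inequality gives $I_G/N-J\to0$ in probability. Hence the second coordinate of $\sqrt N J(\theta^*-\theta)$ is $Z+o_P(1)$.

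Let $\hat Z$ be the second coordinate of $\sqrt N J(\hat\theta-\theta)$, truncated to $[-h,h]$. Then

$$
E(\hat Z-Z)^2\le C(c_1^2+h^2c_1+h^{-2})+o(1).
$$

Choose $h$ large and then $c_1$ small, so that the right side is below $c_*/4$.

Let $\chi_j=E(\hat Z\mid T_j,y_{T_j})-E\hat Z$. The projections of $\hat Z-Z$ on the independent units are orthogonal, so

$$
\sum_{j=1}^KE(\chi_j-N^{-1/2}U_j)^2\le c_*/4 .
$$

For some $j$, therefore, $E(\sqrt N\chi_j-U_j)^2\le c_*N_0/4$.

Replace the conditional expectation in $\chi_j$ by an average over $N$ independent draws of the other units, their data and the algorithm's coins. This adds $O(1)$ to the last mean squared error. Hard-wire a favorable realization of these draws, together with $\theta$, $J$ and $E\hat Z$, and call the result $\hat\chi_j$. Then $S_2(y_{T_j})-\sqrt N\hat\chi_j$ is a circuit of size at most $n^a$. It predicts $E_\theta(S_2\mid T_j)$ with mean squared error below $c_*N_0$. This contradicts Lemma 3.4 and proves (7).

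Integrating (7) over the prior and choosing a favorable $G$, we obtain a fixed graph for which

$$
P\big(|\hat\theta-\theta^*|>c_1N^{-1/2}\big)\ge c_2, \tag{8}
$$

where $c_2>0$ is a constant and $\theta$ is now random.

For (b), let $\bar\theta$ be the posterior mean. By (8) and Lemma 3.5,

$$
\operatorname{risk}_G(\hat\theta)-\operatorname{risk}_G^*=E|\hat\theta-\bar\theta|^2\ge c/N\ge c'\operatorname{risk}_G^* .
$$

For (a), let $\hat\theta$ be the coordinatewise median of $N$ independent runs of $\mathcal A$ on $(G,y)$, and take $G$ satisfying (8). Suppose that $\operatorname{err}_G(\mathcal A)\le\epsilon$. With probability at least $1-\sqrt\epsilon-o(1)$, both empirical marginal distribution functions are within $\sqrt\epsilon+o(1)$ of those of the normal law in Lemma 3.5. For small $\epsilon$ this gives $|\hat\theta-\theta^*|\le C\sqrt{\epsilon/N}$. A sufficiently small constant $\epsilon$ then contradicts (8).

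The remaining assertions follow from the choice of $K$ and Lemma 3.5. ∎

## 4 Consequences for Existing Algorithms

Assume $(A_0)$, and let $\Theta$ meet $\mathcal N_\Delta$.

**Adaptive and approximate exchange.** Liang et al. (2016) prove that AEX is ergodic for each fixed model satisfying their conditions. By Theorem 2.2(a), this cannot be strengthened to convergence in polynomial time on $\mathcal G_\Delta$, even on average over correctly specified data. The conclusion covers every polynomial-time choice of auxiliary parameters, gain factors and initial state. It applies equally to DMH with polynomially many inner and outer steps.

**Split-and-merge.** One may cut a graph into subsets of $O(\log N)$ sites and analyze each exactly. Theorem 2.2(a) shows that no polynomial-time rule for cutting and recombining recovers the posterior on every graph in $\mathcal G_\Delta$. An efficient extension of split-and-merge to dependent subsets must therefore restrict the graph or the parameter.

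**Improving on pseudo-likelihood.** On the graphs constructed here, the isolated edges already yield a $\sqrt N$-consistent estimator in linear time, and the posterior is asymptotically normal. The classical remedy for inefficiency would be one Newton step. Lemma 3.4 shows that the score needed for this step is inaccessible, and Theorem 2.2(b) excludes every polynomial-time substitute.

## 5 Conclusion

For the autologistic model on bounded-degree graphs with a uniform rectangular prior, and under $(A_0)$, drawing the data from the model does not move the boundary of tractability. Beyond the antiferromagnetic uniqueness threshold there are graphs on which a fixed share of the information cannot be used in polynomial time.

The lower bounds concern negative $\beta$ and specially constructed graphs, and we have not tried to optimize their constants. They do not cover planar graphs. The prior on $[-1,1]\times[0,1]$ used by Liang et al. (2016) lies on the tractable side. We leave open whether similar lower bounds hold for planar maps or for the ferromagnetic Potts model.

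## Appendix: Proof of Lemma 3.3

We use a polymer expansion on an expander, following Jenssen, Keevash and Perkins (2020). The idea of attaching trees with nearly equal effective fields but different derivatives comes from Galanis, Štefankovič and Vigoda (2020).

### A.1 A Symmetric Graph with Two Phases

Let $\Gamma$ be a connected 6-regular bipartite Ramanujan Cayley graph (Lubotzky, Phillips and Sarnak, 1988). Such graphs exist with $q(q^2-1)$ vertices for primes $q\equiv13\pmod{20}$, so for large $n$ we may take $M\in[n^{800},2n^{800}]$ vertices. Every vertex set $F$ with $|F|\le M/2$ has edge boundary $|\partial F|\ge|F|/2$. Call the two sides left and right.

Replace each vertex of $\Gamma$ by a copy of $\Phi$ from (K3), with $|W|=|W'|=6k+1$. Assign $k$ vertices of $W$ and $k$ of $W'$ to each generator. For each edge of $\Gamma$, match the corresponding groups in a fixed order, $W$ to $W$ and $W'$ to $W'$. Call these new edges *links*, and call the unused vertex of $W$ the *port*. The group acts transitively on the copies by graph automorphisms, and half of its elements exchange the two sides.

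Pattern $s$ assigns $Y=s$ to the left copies and $Y=-s$ to the right copies. A configuration has phase $+$ if at least half of the copies agree with pattern $+$, and phase $-$ otherwise.

Fix $u_0\in(|\tanh\beta_0|,1)$. For complex $|u_x|\le u_0$, let $Z^s(\theta,u)$ be the partition function of phase $s$ with an extra factor $1+u_x\sigma_x$ at each port $x$. Write $q_x^s=q^s$ on the left and $q_x^s=q^{-s}$ on the right.

Let $\eta>0$ be small. We show that $k$, $\epsilon$ and a complex neighborhood of $\theta_0$ can be chosen, independently of $M$, so that

$$
\log Z^s=Mb_0(\theta)+\sum_x\log(1+u_xq_x^s)+\sum_\gamma\varphi_\gamma^s+O(e^{-M}),\qquad \sum_{\gamma\ni x}|\varphi_\gamma^s|e^{|\gamma|}\le\eta. \tag{9}
$$

Here $\gamma$ ranges over connected vertex sets of $\Gamma$, all terms are holomorphic, and $\varphi^s_\gamma$ depends only on $\theta$ and $(u_x)_{x\in\gamma}$.

By continuity, for complex $\theta$ near $\theta_0$ the unnormalized weights of a copy equal $\kappa_\Phi(\theta_0)$ times the right side of (2), with an error function satisfying $|e|\le2\epsilon$. Let $F$ be the set of copies that disagree with pattern $s$. Expand $\prod_x(1+e_x)=\sum_{F'}\prod_{x\in F'}e_x$. The term $F=F'=\emptyset$ gives the first two terms of (9), and we divide by it.

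Put $w=\tanh\beta$. An edge of $\Gamma$ not incident to $F'$ contributes $\lambda_0^k$ if it lies in $\partial F$, and $1$ otherwise, where

$$
\lambda_0=\frac{\{1+w(q^+)^2\}\{1+w(q^-)^2\}}{(1+wq^+q^-)^2}.
$$

At $\theta_0$ the numerator minus the denominator is $w(q^+-q^-)^2<0$. Hence $|\lambda_0|\le\lambda_1<1$ nearby. Each port in $F$, and each link or port touching $F'$, costs a bounded factor. The term $(F,F')$ is therefore at most

$$
C^{|F|}\lambda_1^{k|\partial F|}(C^k\epsilon)^{|F'|}
$$

in absolute value, with $C$ independent of $k$ and $\epsilon$. The term also factors over the components of $F\cup F'$, because the reference law in (2) is a product.

Give a connected set $\gamma$ the weight obtained by summing over $F\cup F'=\gamma$ with $|F|\le M/2$. Take $k$ large and then $\epsilon$ small. By expansion, the absolute values in this sum total at most $z^{|\gamma|}$, with $z$ as small as desired.

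For small $z$, the theorem of Kotecký and Preiss (1986) applies to the partition function of mutually nonadjacent connected sets with these weights. It states that this function is nonzero and that its logarithm is $\sum_\gamma\varphi^s_\gamma$, with the bound in (9). In particular its modulus is at least $e^{-M}$. It differs from the normalized $Z^s$ only by terms with $|F|\ge M/2$, which total at most $2^Mz^{M/2}\le e^{-2M}$. This proves (9).

We record two consequences.

*Port means.* Let $m_x^s$ be the mean of port $x$ in phase $s$, when $u_x=0$ and the other fields are arbitrary. Setting $u_x=u_0$ multiplies $Z^s$ by $1+u_0m_x^s$. So (9) gives $m_x^s=q_x^s+O(\eta)$. Fix $\eta$ so small that, for real parameters, $m_x^+-m_x^-\ge c$ at every left port.

*Additivity.* Suppose that fields are switched on at a set $P$ of ports whose mutual distances in $\Gamma$ are at least $r$. Then

$$
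\text{change in }\log Z^s=\sum_{x\in P}\log(1+u_xm_x^s)+O(|P|e^{-r}). \tag{10}
$$

Indeed, the sum on the right adds up the changes caused by the single fields. In (9), the terms with $|\gamma\cap P|\le1$ contribute equally to both sides, and all other terms have $|\gamma|\ge r$. Since (10) holds for complex $\theta$, Cauchy's estimate allows it to be differentiated with an error of the same order.

### A.2 A Tunable Transition

At $u=0$, symmetry gives all left ports a common mean $m^s(\theta)$ in phase $s$. Up to $O(e^{-M})$, the right ports have mean $m^{-s}(\theta)$ and $\log(Z^+/Z^-)=0$. By Cauchy's estimate, $\partial_\beta m^s$ is bounded uniformly in $M$.

Attaching a path of $j$ vertices to a port produces, up to a factor common to both phases, the field $u=a_j$. With $h=\tanh\alpha\ne0$,

$$
a_0=0,\qquad a_{j+1}=w\frac{h+a_j}{1+ha_j},\qquad \frac{a_{j+1}-a_j}{a_j-a_{j-1}}=\frac{w(1-h^2)}{(1+ha_j)(1+ha_{j-1})}.
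$$

This recursion is a contraction in the coordinate $\operatorname{artanh}a$, so $a_j$ and $\partial_\beta a_j$ converge. The last ratio tends to the ratio $\lambda$ of the two eigenvalues of $\begin{pmatrix}w&wh\\h&1\end{pmatrix}$, which satisfies

$$
\lambda+\lambda^{-1}+2=\frac{(1+w)^2}{w(1-h^2)}.
$$

The right side has nonzero derivative in $w\in(-1,0)$. Hence

$$
j^{-1}\partial_\beta\log|a_{j+1}-a_j|\longrightarrow\partial_\beta\log|\lambda|\ne0. \tag{11}
$$

A single path on the left changes the log-odds by

$$
g_j=\log\frac{1+a_jm^+}{1+a_jm^-},
$$

and one on the right changes it by $-g_j+O(e^{-M})$. The quotient $(g_{j+1}-g_j)/(a_{j+1}-a_j)$ is an average of $(m^+-m^-)/\{(1+am^+)(1+am^-)\}$ over $a$ between $a_j$ and $a_{j+1}$. It lies between positive constants and has a bounded $\beta$-derivative, uniformly in $j$ and $M$.

By (11), we may fix $j$ and shrink $\Theta_0$ so that $g_*=g_{j+1}-g_j$ satisfies

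$$
c\le|g_1|,|g_*|\le C,\qquad \big|\partial_\beta\log|g_*/g_1|\big|\ge1\quad\text{on }\Theta_0. \tag{12}
$$

Reserve $R$ left ports $v_1,\dots,v_R$ at mutual distances at least $(\log M)/10$. A greedy choice suffices, since $R\le M^{1/20}$. For a large constant $r$, choose greedily among the other ports a set with mutual distances at least $r$ and with order $M$ members on each side.

On these ports, attach $t_0$ paths of $j+1$ vertices on the left and $t_0$ paths of $j$ vertices on the right. Then attach $|t|$ single leaves to further ports of the set, in a fixed order, on the left if $t>0$ and on the right if $t<0$. This is $B_t$. We take $t_1=C_2t_0$, with a large integer constant $C_2$ chosen before $r$, and $t_0$ a sufficiently small fixed fraction of $M$.

Let $\ell_t$ be the log-odds for $B_t$, and put $D_t=\partial_\beta\ell_t$. By (10),

$$
\ell_t=t_0g_*+tg_1+O(t_0e^{-r}),\qquad D_t=t_0\partial_\beta g_*+t\,\partial_\beta g_1+O(t_0e^{-r}),
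$$

with constants independent of $r$. For large $r$, the values $\ell_{t_1}$ and $\ell_{-t_1}$ have opposite signs and are of order $M$. If $\ell_t=o(M)$, eliminating $t$ gives

$$
D_t=t_0g_*\,\partial_\beta\log|g_*/g_1|+O(t_0e^{-r})+o(M).
$$

By (12), and for large $r$, it follows that

$$
\ell_t=o(M)\quad\Longrightarrow\quad|D_t|\ge cM. \tag{13}
$$

### A.3 Verification of (i)–(iii)

Let $m^s_{ti}$ be the mean of $v_i$ under $\nu_t^s$. Part (i) is (10) applied to the reserved ports, with error $O(RM^{-1/10})=o(1)$.

For (ii), let $A_t$ be the mean of $S_2$ under $\nu_t^-$, so that its mean under $\nu_t^+$ is $A_t+D_t$. With the $u_i$ frozen, attaching the $H_i$ changes $\log Z^s$ by a holomorphic function of size $O(R)$, by (9). Its $\beta$-derivative is therefore $O(R)$. Moreover $|\partial_{u_i}\log Z^s|\le(1-u_0)^{-1}$ for real parameters, and both $\partial_\beta u_i$ and $\partial_\beta\log\kappa_{H_i}$ are $O(n)$. Thus the mean of $S_2$ in each phase changes by $O(Rn)=o(M)$, which gives (ii).

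For (iii), put $L=\log\{(1+u_0)/(1-u_0)\}$. Switching on one real field changes the log-odds by at most $L$. Hence $|\ell-\ell_t|\le RL=o(M)$, and $\ell$ changes by at most $L$ between consecutive values of $t$. Since $\ell$ has opposite signs at $\pm t_1$, some $t$ has $|\ell|\le L$. For this $t$, (13) gives $|D_t|\ge cM$. ∎

## References

Besag, J. (1974), "Spatial interaction and the statistical analysis of lattice systems," *Journal of the Royal Statistical Society, Series B*, 36, 192–236.

Bezáková, I., Blanca, A., Chen, Z., Štefankovič, D., and Vigoda, E. (2020), "Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models," *Journal of Machine Learning Research*, 21.

Blanca, A., Chen, Z., Štefankovič, D., and Vigoda, E. (2023), "Complexity of high-dimensional identity testing with coordinate conditional sampling," *Proceedings of COLT*.

Bogdanov, A. and Trevisan, L. (2006), "On worst-case to average-case reductions for NP problems," *SIAM Journal on Computing*, 36, 1119–1159.

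Brascamp, H. J. and Lieb, E. H. (1976), "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *Journal of Functional Analysis*, 22, 366–389.

Bresler, G., Gamarnik, D., and Shah, D. (2014), "Hardness of parameter estimation in graphical models," *Advances in Neural Information Processing Systems*, 27.

Cai, J.-Y., Galanis, A., Goldberg, L. A., Guo, H., Jerrum, M., Štefankovič, D., and Vigoda, E. (2016), "#BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region," *Journal of Computer and System Sciences*, 82, 690–711.

Chatterjee, S. (2007), "Estimation in spin glasses: a first step," *Annals of Statistics*, 35, 1931–1946.

Chen, Y., Chakraborty, A., and Bhadra, A. (2026), "Exact and approximate MCMC for doubly-intractable probabilistic graphical models leveraging the underlying independence model," *Proceedings of AISTATS*, arXiv:2510.03587.

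Feigenbaum, J. and Fortnow, L. (1993), "Random-self-reducibility of complete sets," *SIAM Journal on Computing*, 22, 994–1005.

Galanis, A., Štefankovič, D., and Vigoda, E. (2020), "The complexity of approximating averages on bounded-degree graphs," *Proceedings of FOCS*.

Goldwasser, S. and Sipser, M. (1986), "Private coins versus public coins in interactive proof systems," *Proceedings of STOC*.

Haran, M., Kang, B., and Park, J. (2026), "Algorithms for models with intractable normalizing functions," arXiv:2603.17460.

Impagliazzo, R. (1995), "Hard-core distributions for somewhat hard problems," *Proceedings of FOCS*.

Jenssen, M., Keevash, P., and Perkins, W. (2020), "Algorithms for #BIS-hard problems on expander graphs," *SIAM Journal on Computing*, 49, 681–710.

Jerrum, M. and Sinclair, A. (1993), "Polynomial-time approximation algorithms for the Ising model," *SIAM Journal on Computing*, 22, 1087–1116.

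Kotecký, R. and Preiss, D. (1986), "Cluster expansion for abstract polymer models," *Communications in Mathematical Physics*, 103, 491–498.

Li, L., Lu, P., and Yin, Y. (2013), "Correlation decay up to uniqueness in spin systems," *Proceedings of SODA*.

Liang, F. (2010), "A double Metropolis–Hastings sampler for spatial models with intractable normalizing constants," *Journal of Statistical Computation and Simulation*, 80, 1007–1022.

Liang, F., Jin, I. H., Song, Q., and Liu, J. S. (2016), "An adaptive exchange algorithm for sampling from distributions with intractable normalizing constants," *Journal of the American Statistical Association*, 111, 377–393.

Lubotzky, A., Phillips, R., and Sarnak, P. (1988), "Ramanujan graphs," *Combinatorica*, 8, 261–277.

Lyne, A.-M., Girolami, M., Atchadé, Y., Strathmann, H., and Simpson, D. (2015), "On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods," *Statistical Science*, 30, 443–467.

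Møller, J., Pettitt, A. N., Reeves, R., and Berthelsen, K. K. (2006), "An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants," *Biometrika*, 93, 451–458.

Montanari, A. (2015), "Computational implications of reducing data to sufficient statistics," *Electronic Journal of Statistics*, 9, 2370–2390.

Murray, I., Ghahramani, Z., and MacKay, D. J. C. (2006), "MCMC for doubly-intractable distributions," *Proceedings of UAI*.

Sinclair, A., Srivastava, P., and Thurley, M. (2014), "Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs," *Journal of Statistical Physics*, 155, 666–686.

Sly, A. (2010), "Computational transition at the uniqueness threshold," *Proceedings of FOCS*.

Sly, A. and Sun, N. (2014), "Counting in two-spin models on $d$-regular graphs," *Annals of Probability*, 42, 2383–2416.

Stoehr, J. and Friel, N. (2015), "Calibration of conditional composite likelihood for Bayesian inference on Gibbs random fields," *Proceedings of AISTATS*, arXiv:1502.01997.

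Yap, C. K. (1983), "Some consequences of non-uniform conditions on uniform classes," *Theoretical Computer Science*, 26, 287–300.
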